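# Zero error with shared coins beats unbounded error in the number-on-the-forehead model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two ways of proving sign-rank lower bounds in the number-on-the-forehead model, where $k$ players have $n$-bit inputs. One uses polynomial partitioning, and the other is a lifting theorem.

- For every fixed $k\ge3$, we construct an explicit **total** function whose unbounded-error communication complexity is $\Omega(\log n)$. With shared randomness, the same function has a three-bit protocol that **never errs** and aborts with probability at most $n^{-1/3}$.

  The order $\log n$ is optimal by Newman's theorem. Hatami, Hosseini, and Meng obtained a gap of this order for two players, a partial function, and two-sided error. For total functions and zero error, no such gap is possible with two players.
- We show that composition with a random gadget turns any two- or three-player problem into a $k$-player problem of exactly the same sign-rank. The input length grows only linearly, and $k$ may be as large as $2^{n/2}$.
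- For non-explicit functions, the first separation therefore holds for all $3\le k\le2^{n/2}$. In the same range, known two-player results now imply that multiparty $\mathsf{UPP}$ is not closed under intersection and does not contain the second level of the polynomial hierarchy.

## 1 Introduction

Can a common random string do something for communicating players that no tolerance for error can do? Newman's theorem [New91] limits its value: on $n$-bit inputs, a fixed number of players can replace shared coins by private coins at a cost of $O(\log n)$ extra bits. The Equality function shows that this cost is necessary if the error must remain bounded. However, Equality has a constant-cost private-coin protocol in the *unbounded-error* model, where any success probability above $1/2$ is accepted.

Hatami, Hosseini, and Meng [HHM22] found a problem for which even unbounded error does not help. They used the Borsuk–Ulam theorem to show that Gap Hamming Distance, with a suitable linear gap, costs $O(1)$ bits with shared coins and $\Omega(\log n)$ bits in the unbounded-error model. Their problem has two players and a promise on the inputs. Their main open question is whether the promise can be removed.

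We study this question in the *number-on-the-forehead* (NOF) model [CFL83], in which each player sees all inputs but one. Here it is already difficult to prove that randomness helps. Beame, David, Pitassi, and Woelfel [BDPW10] separated randomized from deterministic communication by counting. Kelley, Lovett, and Meka [KLM24] gave a strong explicit separation for three players, and optimal explicit separations from nondeterministic communication have since appeared; see [Opt26]. These lower bounds do not extend to unbounded error. In particular, the functions of [BDPW10, KLM24] test equalities between numbers that individual players can see, so their unbounded-error complexity is constant.

Our main result removes the promise for three or more players. It also removes the error from the randomized protocol.

> *For every fixed $k\ge3$, an explicit total $k$-player function has a zero-error shared-coin protocol with three bits, but unbounded-error complexity $\Omega(\log n)$.*

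Thus the weakest standard model with shared coins is not simulated by the strongest one with private coins. Three players are necessary: a total two-player function with a constant-cost zero-error protocol has constant deterministic complexity [HHH23].

The proof in [HHM22] does not carry over. It makes one player's vectors continuous by averaging over nearby inputs, while the other player's vectors stay fixed. In the NOF model, changing one input changes the views of $k-1$ players, and averaging their vectors need not preserve the sign of the output. We instead eliminate the real parameters of all but two players. We then apply the Borsuk–Ulam theorem, through polynomial partitioning, to the parameters that remain.

Our second result concerns a growing number of players and larger lower bounds. Forster's method [For02] has no known NOF counterpart, and to our knowledge no explicit three-player function is known to have unbounded-error complexity $\omega(\log n)$; see [HP15, CM18]. Nevertheless, every two-player lower bound can be transferred to the NOF model if one gives up explicitness.

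> *Distributing one input among many foreheads through a random function preserves sign-rank exactly.*

The rest of the introduction gives the definitions and the precise statements.

### 1.1 Notation

We write $[t]=\{1,\dots,t\}$, and $\log$ has base two. For a tuple $x$, the tuple $x_{-i}$ is obtained by deleting its $i$-th entry. The coordinatewise product of two vectors is $a\circ b$. The real zero set of a polynomial $P$ is $Z(P)$. The *density* of a subset $S$ of a finite set $\mathcal X$ is $|S|/|\mathcal X|$. Implicit constants in numbered statements and their proofs are absolute.

### 1.2 Background

A $k$-player problem is a function $F:\mathcal X_1\times\dots\times\mathcal X_k\to\{-1,1,*\}$ on finite sets. Inputs with value $\pm1$ are *valid*, and $F$ is *total* if all inputs are valid. Player $i$ sees $x_{-i}$. The players write bits on a common board, whose contents determine the next speaker and the output. The cost of a protocol is the largest number of bits that it ever writes. We use three measures.

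- $\mathrm R(F)$ is the least cost with shared coins and error probability at most $1/3$.
- $\mathrm R_0^\varepsilon(F)$ is the least cost with shared coins when a wrong answer is forbidden, but the protocol may abort with probability at most $\varepsilon$.
- $\mathrm U(F)$ is the least cost with private coins and success probability strictly above $1/2$.

Each requirement applies to every valid input. Clearly $\mathrm R(F)\le\mathrm R_0^{1/3}(F)$.

**Definition 1.1 (NOF sign-rank).** *A cylinder product is a function of the form $\prod_{i=1}^k\phi_i(x_{-i})$, where the $\phi_i$ are arbitrary real-valued functions. The sign-rank $\mathbf{rk}_\pm(F)$ is the least $r\ge1$ such that some sum $G$ of $r$ cylinder products satisfies $F(x)G(x)>0$ on all valid inputs.*

For $k=2$, this is the sign-rank of a matrix. A cylinder product with $\{0,1\}$-valued factors is called a *cylinder intersection*.

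Sign-rank is linked to unbounded-error communication in [PS86] for two players and in [HP15] for more. We need only the inequality

$$\mathrm U(F)\ge\log\mathbf{rk}_\pm(F).\tag{1}$$

To see it, note that the probability of a fixed transcript of a private-coin protocol is a cylinder product. For a protocol of cost $c$, the expected output is therefore a sum of at most $2^c$ cylinder products, and its sign is $F$.

In the other direction, Newman's argument reduces the shared randomness to $O(kn)$ possible strings when each input has $n$ bits. One player can choose among them privately and announce the choice, so

$$\mathrm U(F)\le\mathrm R(F)+\log(kn)+O(1).\tag{2}$$

### 1.3 Shared randomness

Our function asks for one coordinate of a vector that is stored in a noisy repetition code.

**Definition 1.2 (Consensus).** *Let $k\ge3$ and $n^{-1/2}\le\varepsilon<1/2$. Set*

$$m=k-2,\qquad t=\left\lfloor(\varepsilon^2n)^{1/(7m)}\right\rfloor,\qquad J=[t]^m,\qquad L=t^m,\qquad d=\lfloor n/L\rfloor .$$

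*The first two foreheads carry $x=(x_1,\dots,x_d)$ and $y=(y_1,\dots,y_d)$, where $x_s,y_s\in\{-1,1\}^J$. The other $m$ foreheads carry the entries of an index $j=(j_1,\dots,j_m)\in J$.*

*A vector $\sigma\in\{-1,1\}^J$ is the consensus of $(x,y)$ if $x_s\circ y_s=\sigma$ for all but at most $\varepsilon d$ values of $s$. Define*

$$\mathrm{CON}^{k,n}_\varepsilon(x,y,j)=\begin{cases}\sigma(j)&\text{if $(x,y)$ has consensus $\sigma$,}\\ 1&\text{if $(x,y)$ has no consensus.}\end{cases}$$

A consensus is unique because $\varepsilon<1/2$. The function is total and can be evaluated in polynomial time. Each input fits in $n$ bits. One can make each input set exactly $\{0,1\}^n$ by duplicating inputs, which changes none of our measures.

**Theorem 1.3 (Complexity of Consensus).** *With the parameters of Definition 1.2,*

*(i) $\mathrm R_0^\varepsilon(\mathrm{CON}^{k,n}_\varepsilon)\le3$.*

*(ii) $\Omega(t/k^2)\le\mathbf{rk}_\pm(\mathrm{CON}^{k,n}_\varepsilon)\le t$. In particular,*

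$$\mathrm U(\mathrm{CON}^{k,n}_\varepsilon)\ge\frac{\log(\varepsilon^2n)}{7(k-2)}-2\log k-O(1).$$

For fixed $k$ and $\varepsilon=n^{-1/3}$, the last bound is $\Omega(\log n)$. By Eq. (2), no function with constant shared-coin complexity can give a larger order of growth.

*Remark 1.4.* Linial, Mendelson, Schechtman, and Shraibman [LMSS07] asked whether a total sign matrix of constant margin must have constant sign-rank. The protocol in (i) gives a convex combination $G$ of signed cylinder intersections with $\mathrm{CON}\cdot G\ge1/16$ everywhere. Hence the NOF version of their question has a negative answer for every $k\ge3$.

### 1.4 Omitted patterns

The players who carry the index see both $x$ and $y$. They can therefore check whether a consensus exists, which is why Consensus needs no promise. The same fact makes the lower bound difficult, since these players know the entire vector $\sigma$. The next theorem limits the help that they can give, for any function.

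**Theorem 1.5 (Omitted pattern).** *Let $m\ge1$ and $L=t^m$. Let $F:\mathcal X\times\mathcal Y\times[t]^m\to\{-1,1\}$ be an $(m+2)$-player function with $\mathbf{rk}_\pm(F)\le t/(8m^2)$. Then there are a pattern $\sigma\in\{-1,1\}^{[t]^m}$ and sets $S\subseteq\mathcal X$, $T\subseteq\mathcal Y$, each of density at least $\exp(-O(L^5\log L))$, such that*

$$F(x,y,\cdot)\ne\sigma\qquad\text{for all }(x,y)\in S\times T.$$

The density does not depend on the sizes of $\mathcal X$ and $\mathcal Y$. For Consensus, concentration of measure shows that every rectangle of this density contains every pattern.

Theorem 1.5 builds on several earlier ideas. Large homogeneous rectangles in semialgebraic relations were found by Alon, Pach, Pinchasi, Radoičić, and Sharir [APP+05]. The polynomial partitioning of Guth and Katz [GK15] has been used for statements of this kind in [BV24, TY24]. We prove the version that we need in order to control its dependence on the dimension. The task of excluding one possible vector of answers is the *elimination problem* of [ABG+01]. For two players, rectangles are used in lower bounds for large-margin half-spaces in [BHKR26], and the topological method of [HHM22] is developed further in [FHV26].

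### 1.5 Adding players

Let $f$ be an $\ell$-player problem on $\mathcal X_1\times\dots\times\mathcal X_\ell$. For $k>\ell$, put $p=k-\ell+1$. A map $g:(\{0,1\}^n)^p\to\mathcal X_\ell$ defines the $k$-player problem

$$f^g(x_1,\dots,x_{\ell-1},y_1,\dots,y_p)=f\bigl(x_1,\dots,x_{\ell-1},g(y_1,\dots,y_p)\bigr).$$

Every protocol for $f$ gives a protocol for $f^g$ with the same cost and guarantees. The first $\ell-1$ players can evaluate $g$, and the player carrying $y_1$ takes the role of player $\ell$. For almost every $g$, the sign-rank is preserved as well.

**Theorem 1.6 (Lifting sign-rank).** *Let $n$ be sufficiently large, $\ell\in\{2,3\}$, and $\ell<k\le2^{n/2}$. Let $f$ be a total or partial $\ell$-player problem whose domain has size at most $2^{n/15}$. Then all but an $\exp(-2^n)$ fraction of the maps $g$ satisfy*

$$\mathbf{rk}_\pm(f^g)=\mathbf{rk}_\pm(f).$$

The use of a random function with a small range comes from [BDPW10], and the counting of real sign patterns comes from [AFR85]. The new step is to eliminate the parameters of the first $\ell-1$ players before counting.

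**Corollary 1.7.** *For all sufficiently large $n$ and all $3\le k\le2^{n/2}$, the following non-explicit $k$-player functions on $n$-bit inputs exist.*

*(i) A total $F$ with $\mathrm R_0^{\varepsilon}(F)\le3$ for $\varepsilon=n^{-1/3}$, and $\mathrm U(F)\ge\frac1{21}\log n-O(1)$.*

*(ii) A partial $F$ with $\mathrm R(F)\le2$ and $\mathrm U(F)\ge\log n-O(1)$.*

*(iii) Total $F_1,F_2$ with $\mathrm U(F_1),\mathrm U(F_2)=O(\log n)$ and $\mathrm U(F_1\wedge F_2)=\Omega(\sqrt n)$.*

*(iv) A total $F$ that is an AND of ORs of at most $n$ cylinder intersections altogether, with $\mathrm U(F)=\Omega(n^{1/3})$.*

Parts (ii), (iii), and (iv) lift the two-player theorems of [HHM22], Bun and Juvekar [BJ26], and Razborov and Sherstov [RS10], respectively. Let $\mathsf{UPP}_k$ be the class of $k$-player problems with polylogarithmic unbounded-error complexity. Part (iii) says that $\mathsf{UPP}_k$ is not closed under intersection. Part (iv) says that it does not contain the $k$-player class $\Pi_2$.

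## 2 Proof of Theorem 1.5

We use three results from real algebraic geometry.

**Theorem 2.1 (Warren [War68]; see [GJ95] for zero signs).** *Let $P_1,\dots,P_s$ be real polynomials of degree at most $\delta$ in $M$ variables, where $s\ge M\ge1$ and $\delta\ge1$. The vector $(\operatorname{sgn}P_i)_{i\le s}\in\{-1,0,1\}^s$ takes at most $(8e\delta s/M)^M$ values on $\mathbb R^M$.*

**Theorem 2.2 (Quantifier elimination [Ren92, BPR96]).** *Let $\Phi(\gamma,w)$ be a conjunction of at most $s$ polynomial inequalities of degree at most $\delta$ in $(\gamma,w)\in\mathbb R^M\times\mathbb R^D$, where $s,\delta\ge2$. There is a family of $(s\delta)^{O(MD)}$ nonzero polynomials in $w$, each of degree $(s\delta)^{O(MD)}$, whose signs at $w$ determine whether some $\gamma$ satisfies $\Phi(\gamma,w)$.*

**Theorem 2.3 (Barone and Basu [BB12]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $P$ and $G$ be nonzero polynomials on $\mathbb R^D$ with $\deg P\le\Delta$ and $\deg G\le E$, where $E\ge2\Delta\ge2$. Then $Z(P)\setminus Z(G)$ has at most $C_0^D\Delta E^{D-1}$ connected components.*

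Applying Theorem 2.3 to a coordinate hyperplane of $\mathbb R^{D+1}$ shows that $\mathbb R^D\setminus Z(G)$ has at most $C_0^{D+1}E^D$ components.

### 2.1 A large cell that few hypersurfaces meet

**Lemma 2.4.** *Let $D,\Delta\ge2$. Let $(B_x)_{x\in\mathcal X}$ be open balls in $\mathbb R^D$, and let $(P_y)_{y\in\mathcal Y}$ be nonzero polynomials of degree at most $\Delta$, where $\mathcal X$ and $\mathcal Y$ are finite and nonempty. There is a connected set $\Omega\subseteq\mathbb R^D$ such that*

*(a) the set $\{x:B_x\cap\Omega\ne\emptyset\}$ has density at least $\exp(-O(D\log\Delta+D^2\log D))$;*

*(b) for at least half of the elements $y\in\mathcal Y$, the polynomial $P_y$ has no zero in $\Omega$.*

*Proof.* Let $\mu$ be the average of the uniform probability measures on the balls. The zero set of a nonzero polynomial has $\mu$-measure zero. Let $h$ be the least integer with

$$2^h\ge4\Delta(3C_0D^2)^D,$$

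and put $E=3D^22^h$. Then $E\ge2\Delta$ and $h=O(\log\Delta+D\log D)$.

**The partition.** We first recall the polynomial ham sandwich argument [ST42]. Let $A_1,\dots,A_q$ be measurable sets, and suppose that $\binom{b+D}{D}>q$. On the unit sphere of the space of polynomials of degree at most $b$, the map

$$G\longmapsto\bigl(\mu(A_a\cap\{G>0\})-\mu(A_a\cap\{G<0\})\bigr)_{a\le q}$$

is odd and continuous. The sphere has dimension at least $q$, so the map has a zero by the Borsuk–Ulam theorem. This zero is a nonzero polynomial that bisects every $A_a$.

We now choose $G_0,\dots,G_{Dh-1}$ successively, so that $G_i$ bisects each of the $2^i$ regions given by strict signs of the preceding polynomials. Since $\binom{b+D}{D}\ge(1+b/D)^D$, we can take $\deg G_i\le\lceil D2^{i/D}\rceil$. Their product $G$ satisfies

$$\deg G\le2D\sum_{i<Dh}2^{i/D}\le\frac{2D\,2^h}{2^{1/D}-1}\le E.$$

Call the connected components of $\mathbb R^D\setminus Z(G)$ *cells*. Each cell lies in one sign region and so has measure at most $2^{-Dh}$. The cells have total measure one. Their number is at most

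$$K=C_0^{D+1}E^D=\exp(O(D\log\Delta+D^2\log D)).$$

**The choice of a cell.** Fix $y$. By Theorem 2.3, the cells that meet $Z(P_y)$ have total measure at most

$$C_0^D\Delta E^{D-1}2^{-Dh}=C_0^D\Delta(3D^2)^{D-1}2^{-h}\le\frac14 .$$

Average over $y$ and apply Markov's inequality. The cells that meet $Z(P_y)$ for more than half of the elements $y$ then have total measure at most $1/2$. Hence some cell $\Omega$ satisfies (b) and has $\mu(\Omega)\ge1/(2K)$. The fraction of the balls that meet $\Omega$ is at least $\mu(\Omega)$, which gives (a). $\square$

### 2.2 Eliminating the index players

*Proof of Theorem 1.5.* Put $J=[t]^m$ and $r=\mathbf{rk}_\pm(F)$. Write

$$F(x,y,j)=\operatorname{sgn}\sum_{a=1}^r\alpha_a(x,j)\,\beta_a(y,j)\prod_{i=1}^m\gamma_{a,i}(x,y,j_{-i}),\tag{3}$$

where the sum never vanishes. Set

$$D=rL,\qquad M=rmt^{m-1}.$$

We view $\alpha(x)=(\alpha_a(x,j))_{a,j}$ and $\beta(y)=(\beta_a(y,j))_{a,j}$ as points of $\mathbb R^D$. For fixed $(x,y)$, the remaining factors in Eq. (3) consist of $M$ real numbers. The assumption $t\ge8m^2r$ gives $M\le L$, $D\le L^2$, and $m+1\le L$.

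For $w\in\mathbb R^D$, let $\operatorname{Pat}(w)$ be the set of patterns $\sigma\in\{-1,1\}^J$ for which some $\gamma\in\mathbb R^M$ satisfies

$$\sigma(j)\sum_{a=1}^rw_{a,j}\prod_{i=1}^m\gamma_{a,i}(j_{-i})>0\qquad\text{for all }j\in J.\tag{4}$$

Eq. (3) implies that $F(x,y,\cdot)\in\operatorname{Pat}(\alpha(x)\circ\beta(y))$.

**Every $w$ omits a pattern.** For fixed $w$, the sums in Eq. (4) are $L$ polynomials of degree at most $m$ in $M$ variables. Put $\tau=t/r$. Theorem 2.1 gives

$$\log|\operatorname{Pat}(w)|\le M\log\frac{8emL}{M}=L\cdot\frac{m\log(8e\tau)}{\tau}.$$

The last fraction decreases in $\tau$ for $\tau\ge8m^2$. At $\tau=8m^2$, it equals $\log(64em^2)/(8m)$, which is less than one for every $m\ge1$. Therefore

$$\operatorname{Pat}(w)\ne\{-1,1\}^J\qquad\text{for all }w\in\mathbb R^D.\tag{5}$$

**The set of patterns changes only at a hypersurface.** Apply Theorem 2.2 to Eq. (4) for each of the $2^L$ patterns, and let $Q$ be the product of all the resulting polynomials. Then $Q$ is nonzero, and its degree is at most a number $\Delta\ge2$ with

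$$\log\Delta=O(L+MD\log L)=O(L^3\log L).$$

On a connected set that avoids $Z(Q)$, each factor of $Q$ has constant sign. Thus $\operatorname{Pat}(w)$ is constant on such a set.

**Finding the rectangle.** Eq. (3) expresses finitely many strict inequalities. After a small perturbation, we may therefore assume that no coordinate of any $\beta(y)$ is zero. For the same reason, there are open balls $B_x$ centered at $\alpha(x)$ such that

$$F(x,y,\cdot)\in\operatorname{Pat}(z\circ\beta(y))\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y,\ z\in B_x.\tag{6}$$

The map $z\mapsto z\circ\beta(y)$ is linear and invertible. Hence $P_y(z)=Q(z\circ\beta(y))$ is a nonzero polynomial of degree at most $\Delta$.

Apply Lemma 2.4 to these balls and polynomials, and let $\Omega$ be the resulting set. Define

$$S=\{x:B_x\cap\Omega\ne\emptyset\},\qquad T_0=\{y:Z(P_y)\cap\Omega=\emptyset\}.$$

The density of $T_0$ is at least $1/2$. Since $D\le L^2$, the density of $S$ is at least $\exp(-O(L^5\log L))$.

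For $y\in T_0$, the set $\{z\circ\beta(y):z\in\Omega\}$ is connected and avoids $Z(Q)$. By Eq. (5), there is a pattern $\sigma_y$ that lies outside $\operatorname{Pat}(z\circ\beta(y))$ for every $z\in\Omega$. By the pigeonhole principle, $\sigma_y$ takes one value $\sigma$ on a set $T\subseteq T_0$ of density at least $2^{-L-1}$ in $\mathcal Y$.

Finally, let $x\in S$ and $y\in T$, and choose $z\in B_x\cap\Omega$. The set $\operatorname{Pat}(z\circ\beta(y))$ contains $F(x,y,\cdot)$ by Eq. (6), and it does not contain $\sigma$. Hence $F(x,y,\cdot)\ne\sigma$. $\square$

## 3 Proof of Theorem 1.3

Throughout this section, $F=\mathrm{CON}^{k,n}_\varepsilon$, and the parameters are those of Definition 1.2.

### 3.1 Upper bounds

The shared coins select a uniform $s\in[d]$. Player 3 sees $x$ and $y$, and acts as follows.

1. If $(x,y)$ has a consensus $\sigma$ and $x_s\circ y_s=\sigma$, she writes $0$. Player 2 then writes $x_s(j)$, and player 1 writes $y_s(j)$. The output is their product, which equals $\sigma(j)$.
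2. If there is no consensus, she writes $10$, and the output is $1$.
3. Otherwise she writes $11$, and the protocol aborts.

At most three bits are written, and every answer is correct. The third case occurs for at most $\varepsilon d$ values of $s$. This proves (i).

The identity

$$F(x,y,j)=\sum_{a=1}^t\mathbf 1[j_1=a]\,F(x,y,a,j_2,\dots,j_m)$$

writes $F$ as a sum of $t$ cylinder products. Hence $\mathbf{rk}_\pm(F)\le t$.

### 3.2 Lower bound

We need a standard consequence of concentration of measure.

**Lemma 3.1.** *Let $\Sigma$ be a finite set, and let $A,B\subseteq\Sigma^d$ have density at least $e^{-u}$. Then some point of $A$ and some point of $B$ differ in at most $\sqrt{2du}$ coordinates.*

*Proof.* Let $\rho(z)$ be the Hamming distance from $z$ to $A$, and let $\bar\rho$ be its mean for uniform $z$. Changing one coordinate changes $\rho$ by at most one. By McDiarmid's inequality [McD89], for $\lambda\ge0$ each of the events $\rho\le\bar\rho-\lambda$ and $\rho\ge\bar\rho+\lambda$ has probability at most $e^{-2\lambda^2/d}$.

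Since $\rho$ vanishes on $A$, the first bound gives $\bar\rho\le\sqrt{du/2}$. The second gives $\min_B\rho\le\bar\rho+\sqrt{du/2}$. $\square$

**Claim 3.2.** *There is an absolute constant $L_0$ such that $\mathbf{rk}_\pm(F)>t/(8m^2)$ whenever $L\ge L_0$.*

*Proof.* Suppose that $\mathbf{rk}_\pm(F)\le t/(8m^2)$, and put $\Sigma=\{-1,1\}^J$. Theorem 1.5 gives a pattern $\sigma\in\Sigma$ and sets $S,T\subseteq\Sigma^d$ such that $F(x,y,\cdot)\ne\sigma$ on $S\times T$. Both sets have density at least $e^{-u}$, where $u=O(L^5\log L)$. Choose $L_0$ so that $u\le L^6/4$ whenever $L\ge L_0$.

Our parameters satisfy $L^7\le\varepsilon^2n$ and $d\ge n/(2L)$. Thus

$$\varepsilon^2d\ge L^6/2\ge2u,\qquad\text{and so}\qquad\sqrt{2du}\le\varepsilon d.$$

The set $\{(\sigma\circ x_1,\dots,\sigma\circ x_d):x\in S\}$ has the same density as $S$. By Lemma 3.1, there are $x\in S$ and $y\in T$ such that $y_s=\sigma\circ x_s$ for all but at most $\varepsilon d$ values of $s$. Then $\sigma$ is the consensus of $(x,y)$. This gives $F(x,y,\cdot)=\sigma$, a contradiction. $\square$

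If $L<L_0$, then $t<L_0$, and so $\mathbf{rk}_\pm(F)\ge1>t/L_0$. In both cases, $\mathbf{rk}_\pm(F)=\Omega(t/k^2)$. The bound on $\mathrm U(F)$ follows from Eq. (1) and $t\ge\frac12(\varepsilon^2n)^{1/(7m)}$. This proves Theorem 1.3. $\square$

## 4 Proof of Theorem 1.6

Substituting $g(y)$ for $x_\ell$ turns each cylinder product for $f$ into a cylinder product for $f^g$. Hence $\mathbf{rk}_\pm(f^g)\le\mathbf{rk}_\pm(f)$ for every $g$. For the reverse inequality, we may assume that $r=\mathbf{rk}_\pm(f)-1$ is positive. We bound the fraction of maps $g$ for which $f^g$ has a representation with $r$ terms.

Write

$$\mathcal Z=\mathcal X_1\times\dots\times\mathcal X_{\ell-1},\qquad\mathcal V=\mathcal X_\ell,\qquad H=|\mathcal Z||\mathcal V|,\qquad N=2^n.$$

The indicator of a single input is a cylinder product, so $r\le H\le N^{1/15}$.

**Eliminating the first $\ell-1$ players.** Say that an array $B\in\mathbb R^{[r]\times\mathcal Z}$ *serves* $v\in\mathcal V$ if there are real numbers $\phi_{a,i}(z_{-i})$ such that

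$$f(z,v)\sum_{a=1}^rB_a(z)\prod_{i=1}^{\ell-1}\phi_{a,i}(z_{-i})>0\qquad\text{whenever $(z,v)$ is valid.}\tag{7}$$

No array serves every $v$. Otherwise, choosing a solution $\phi$ for each $v$ would represent $f$ by $r$ cylinder products.

Eq. (7) consists of at most $H$ inequalities of degree at most three. It has at most $H^2$ variables $B$ and at most $2H^2$ variables $\phi$. Apply Theorem 2.2 for each $v$. We obtain a list $Q_1,\dots,Q_\Delta$ of polynomials in $B$, with repetitions allowed, whose signs determine the set of values served by $B$. We may take $\Delta$ to bound their degrees as well, with $\log\Delta=O(H^5)$.

**Counting the remaining players' choices.** A representation of $f^g$ with $r$ terms has the form

$$\sum_{a=1}^r\ \prod_{i=1}^{\ell-1}\phi_{a,i}(z_{-i},y)\ \prod_{i=1}^p\psi_{a,i}(z,y_{-i}).$$

The factors $\psi$ consist of $M=pr|\mathcal Z|N^{p-1}$ real numbers. For each $y$, they define an array $B^y(\psi)$ by

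$$B^y_a(z)=\prod_{i=1}^p\psi_{a,i}(z,y_{-i}).$$

If the representation is correct, then $B^y(\psi)$ serves $g(y)$ for every $y$.

Consider the $\Delta N^p$ polynomials $\psi\mapsto Q_b(B^y(\psi))$. They do not depend on $g$, and each has degree at most $p\Delta$. Their number is at least $M$, because $pr|\mathcal Z|\le N^{1/2}H^2\le N$. By Theorem 2.1, they have at most

$$\left(\frac{8ep\Delta^2N^p}{M}\right)^M\le(8e\Delta^2N)^M$$

sign vectors.

Each sign vector determines, for every $y$, a proper subset of $\mathcal V$ in which $g(y)$ must lie. A uniformly random $g$ meets all these conditions with probability at most $(1-1/|\mathcal V|)^{N^p}$. A union bound gives

$$\Pr_g\bigl[\mathbf{rk}_\pm(f^g)\le r\bigr]\le\exp\left(-\frac{N^{p-1}}{|\mathcal V|}\Bigl(N-prH\ln(8e\Delta^2N)\Bigr)\right).\tag{8}$$

For sufficiently large $n$,

$$prH\ln(8e\Delta^2N)=O\bigl(N^{1/2}H^2(H^5+n)\bigr)=O(nN^{29/30})\le N/2.$$

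Since $p\ge2$ and $|\mathcal V|\le N/2$, the right side of Eq. (8) is at most $e^{-N}$. $\square$

*Proof of Corollary 1.7.* In each part, we choose a problem $f$ and take a map $g$ from Theorem 1.6. The lower bound then follows from Eq. (1), and the protocols for $f$ carry over to $f^g$.

(i) For $k=3$, use Theorem 1.3 directly. For $k>3$, let $f=\mathrm{CON}^{3,n'}_\varepsilon$ with $n'=\lfloor n/45\rfloor$ and $\varepsilon=n^{-1/3}$. Its domain has size at most $2^{n/15}$, and its sign-rank is $\Omega(n^{1/21})$.

(ii) Let $f=\mathrm{GHD}^{n'}_{9/10}$ with $n'=\lfloor n/30\rfloor$. This is the problem of finding $\operatorname{sgn}\langle x,v\rangle$ for $x,v\in\{-1,1\}^{n'}$ under the promise $|\langle x,v\rangle|>0.9n'$. By [HHM22, Theorems 1.4 and 1.11], it has $\mathrm R(f)\le2$ and sign-rank $\Omega(n)$.

(iii) For all large $q$, Bun and Juvekar [BJ26] give a total matrix $A$ with $2^{\Theta(q^2)}$ rows and columns and $\mathrm U(A)=O(\log q)$, such that the conjunction of two copies of $A$ on disjoint inputs has sign-rank $2^{\Omega(q)}$. Let $f_1,f_2$ be these two copies, viewed on their common domain. Take $q=\lfloor c\sqrt n\rfloor$ for a small constant $c>0$, choose $g$ for $f=f_1\wedge f_2$, and set $F_i=f_i^g$. Then $F_1\wedge F_2=f^g$.

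(iv) Razborov and Sherstov [RS10] prove that

$$f(x,v)=\bigwedge_{a=1}^q\bigvee_{b=1}^{q^2}(x_{ab}\wedge v_{ab})$$

has sign-rank $2^{\Omega(q)}$. Take $q=\lfloor(n/30)^{1/3}\rfloor$. Each of the $q^3\le n$ functions $x_{ab}\wedge g(y)_{ab}$ is a cylinder intersection. $\square$

## 5 Concluding remarks

Theorem 1.3 depends on a player who sees both $x$ and $y$. It therefore does not answer the two-player, bounded-error question of [HHM22, Question 6.1].

For fixed $k$, our separation has the optimal order but not the optimal leading constant. Corollary 1.7(ii) matches Eq. (2) up to an additive constant, but its function is partial.

**Question 5.1.** *Is there a total three-player function on $n$-bit inputs with $\mathrm R_0^{1/3}(F)=O(1)$ and $\mathbf{rk}_\pm(F)=\Omega(n)$?*

The explicit bound weakens as $k$ grows, because the index set has $t^{k-2}$ elements. Corollary 1.7(i) shows that this loss is not inherent in the model.

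**Problem 5.2.** *For $k=\Theta(\log n)$, construct an explicit total function with constant shared-coin complexity and unbounded-error complexity $\Omega(\log n)$.*

Finally, the maps in Theorem 1.6 are random. An efficiently computable map with the same property, even for $k=3$ and the inner product function, would give an explicit linear lower bound for unbounded-error NOF communication. Our methods do not provide such a map.
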